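\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\REV}{\mathrm{REV}}
\newcommand{\BREV}{\mathrm{BREV}}
\newcommand{\SREV}{\mathrm{SREV}}
\newcommand{\SINGLE}{\mathrm{SINGLE}}
\newcommand{\SB}{\mathsf{SB}}
\newcommand{\Nest}{\mathsf{Nest}}
\newcommand{\Part}{\mathsf{Part}}
\newcommand{\Many}{\mathsf{Many}}
\newcommand{\cls}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Simple Mechanisms for a Buyer with Complements,\\ Hypergraph by Hypergraph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
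A seller faces one buyer who uses items for activities. Each activity requires a known set of items, and these sets form a hypergraph $H$. The buyer's value is subadditive over independent activities. Eden et al.~[2016] bounded the approximation ratio of simple mechanisms in a model of this kind by the maximum degree of $H$, which is tight for the worst hypergraph. We ask what the ratio is for \emph{each} hypergraph, and answer with a combinatorial parameter, the \emph{ordinal degree} $\kappa(H)$.

For every $H$, the worst-case ratio of the optimal revenue to that of the best menu of nested bundles is $\Theta(\kappa)$. If no activity contains another, it lies between $\kappa$ and $\kappa+19$. The ratio is also $\Theta(\kappa)$ for partition mechanisms and for the entire class of buy-many mechanisms. For the better of selling separately and bundling, it lies between $\kappa$ and $O(\kappa\log 2k)$, where $k$ is the size of the largest activity, and the logarithm cannot be removed. The proofs rest on a reduction: for any class of deterministic mechanisms that includes grand bundling, the worst case is a single-minded buyer, up to an additive $19$ in the ratio.

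For bounded $k$, these ratios are $\Theta(1+\delta)$, where $\delta$ is the maximum density of $H$. In general they are NP-hard to approximate within $|H|^{1-\varepsilon}$, so no efficiently computable degree of complementarity predicts them unless $\mathrm P=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

A posted price is the best way to sell one item to one buyer~\cite{Mye81}. With several items, the best mechanism may be a long menu of lotteries, and a large literature asks how much a seller loses by offering something simpler. If the items are independent and are not complements, the loss is a constant factor: it suffices to sell the items separately or to sell them as one bundle~\cite{BILW14,RW15}.

\paragraph{Buyers with Complements.}
Eden, Feldman, Friedler, Talgam-Cohen and Weinberg~\cite{EFFTW} brought complements into this theory. Their buyer has independent values for various \emph{activities}, and can take part in an activity only if she owns every item it requires. The required sets form a hypergraph $H$. If each item belongs to at most $d$ activities, the better of selling separately and bundling is an $O(d)$-approximation, and $d$-regular graphs give a matching lower bound. One of their main concerns is to find the right measure of complementarity for revenue, and they argue for $d$.

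A seller, however, has one particular hypergraph, about which $d$ may say little. Suppose she sells a console and a thousand games, and each activity requires the console and one game. Then $d=1000$, yet she can give the console away and sell the games as independent items. Eden et al.\ suggest in their introduction that the guarantee is governed by a finer quantity. This is the least number $\chi(H)$ of groups into which the activities can be split so that each has an item of its own within its group. Their argument gives an upper bound of $O(\chi)$, but no lower bound in terms of $\chi$. We would like a measure that gives both bounds, on every hypergraph.

Our measure is the following. List the activities in some order, with subsets before supersets, and think of the list as running from cheap to expensive. Call a subfamily \emph{expanding} if each member needs an item that no earlier member needs. If a member has no such item, a buyer can assemble it from cheaper ones. The \emph{ordinal degree} $\kappa(H)$ is the number of expanding subfamilies needed to cover $H$ fractionally, under the worst order. The console example has $\kappa=1$. The three edges of a triangle have $\kappa=3/2$, since any two are expanding but all three never are. Always $\kappa\le\chi\le d$.

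\paragraph{Main Result.}
Fix $H$, and measure a class of mechanisms by its worst approximation ratio over all distributions of a single buyer whose value is subadditive over independent activities. This model contains both that of~\cite{EFFTW} and that of~\cite{RW15}. Theorem~\ref{thm:main} shows the following for every $H$, with universal constants.
\begin{itemize}
\item Menus of nested bundles have ratio $\Theta(\kappa)$. So do partition mechanisms, which sell disjoint bundles separately. If $H$ is a \emph{clutter}, meaning that no activity contains another, the ratio of nested bundles is between $\kappa$ and $\kappa+19$.
\item If the buyer may make repeated purchases, no class of menus has ratio below $\kappa$, however large or randomized the menus are. So a chain of at most $m$ bundles, for $m$ items, is as good in the worst case as all such mechanisms together, up to a constant.
\item The better of selling separately and bundling has ratio between $\kappa$ and $O(\kappa\log 2k)$, where $k$ is the size of the largest activity. There are hypergraphs with $\kappa=1$ on which it is $\Omega(\log k)$.
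\end{itemize}

We then compare $\kappa$ with other measures. The partition number $\chi$ does not characterize the ratio in general. For clutters it does so up to a square and a logarithm, $\chi\le e^2\kappa^2\ln|H|+1$, and neither loss can be dropped. For bounded $k$, the ratio is governed by the maximum \emph{density} of $H$ rather than its maximum degree. For example, if the complementary pairs form a planar graph, selling separately or bundling is a $31$-approximation whatever $d$ is. For unbounded $k$ there is no such shortcut: it is NP-hard to approximate $\kappa$, or any of the ratios above, within $|H|^{1-\varepsilon}$.

\paragraph{Our Techniques.}
Eden et al.\ bound the optimal revenue by duality~\cite{CDW16}, and then compare with a seller who may price every activity freely. That comparison is too generous for our purpose, because it ignores containments between activities. We instead replace the buyer by a single-minded proxy, who wants only the activity whose removal would hurt the buyer most. Independence makes the value of all remaining activities light-tailed. A concave discount on prices then shows that the replacement costs at most $19$ times the revenue of bundling, with no multiplicative loss.

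For the proxy, we round an optimal menu to prices on activities that respect containment. These prices order $H$, and nested bundles reproduce them exactly on any expanding subfamily. Conversely, when values grow quickly along an order, repeated purchases confine nearly all revenue to one expanding subfamily.

\subsection{Related Work}

\paragraph{Multi-Dimensional Auction Design.}
Following Hart and Nisan~\cite{HN17}, constant-factor guarantees for one buyer with independent items were obtained in~\cite{BILW14,RW15,CDW16,CZ17}. They concern the case where $H$ consists of singletons. Partition mechanisms are studied in~\cite{BILW14,Rub16}, and Yang~\cite{Yan25} gives conditions under which nested bundles are exactly optimal. The buy-many model is due to Briest et al.~\cite{BCKW10} and Chawla, Teng and Tzamos~\cite{CTT19}. From these papers we borrow the item prices induced by a menu, and from~\cite{CTT19} the random scaling of prices in Lemma~\ref{lem:convert}.

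\paragraph{Agents with Complements.}
The closest work is~\cite{EFFTW}. Hypergraph valuations, including planar ones, and other degrees of complementarity were studied earlier for welfare~\cite{ABDR12,FI13}. Cai et al.~\cite{CDGM19} approximate revenue in a different model, where complementarities are known multiples of item values. Zhong~\cite{Zho26} studies exactly optimal menus for complements. We know of no earlier result that determines the approximation ratio for each hypergraph.

\paragraph{Pricing for Single-Minded Buyers.}
Item pricing for single-minded buyers goes back to~\cite{GHKKKM05}. Chawla et al.~\cite{CDKT19} compare several classes of pricings for such buyers, and Devanur et al.~\cite{DGSSW20} study their optimal lotteries. Expanding sequences are not our invention: Briest and Krysta~\cite{BK11} use them to prove hardness of pricing, and they appear as semi-induced matchings in~\cite{CLN13}. What we add is their covering number under the worst order, and the fact that it determines the approximation ratio. Our hardness proof adapts the graph product argument of~\cite{CLN13}.

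\subsection{Discussion and Future Work}

The results explain where the loss found in~\cite{EFFTW} comes from. An unrestricted seller can charge far more for a set than for its parts. A seller who cannot do so loses a factor of order $\kappa$, and insisting also on a short deterministic menu costs only a further constant in the worst case.

Two limits should be noted. For the better of selling separately and bundling, $\kappa$ determines the ratio only within $O(\log 2k)$. Corollary~\ref{cor:reduction} determines it within an additive constant, but by a quantity that is not purely combinatorial. Also, all results concern one buyer and a seller without costs. With several buyers, conflicts between activities also matter, and we do not characterize that case.

\section{Preliminaries}

\paragraph{Buyer Valuations.}
There is a set $M$ of $m$ items and a nonempty family $H$ of nonempty subsets of $M$, called activities. The \emph{rank} $k$ is the largest size of an activity. The \emph{degree} $d$ is the largest number of activities containing one item.

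Each activity $T$ has a signal. The signals are independent and, as in~\cite{EFFTW}, have finite support. The buyer has a value $V(F)$ for each $F\subseteq H$, which depends only on the signals of the activities in $F$. For all signals, $V$ is monotone and subadditive, with $V(\emptyset)=0$. Her value for a set $S$ of items is
\[
v(S)=V(\{T\in H: T\subseteq S\}).
\]
We write $w(T)=V(\{T\})$, and call the distribution $D$ of $v$ a \emph{population on $H$}. The model of~\cite{EFFTW}, with a downward-closed constraint $\mathcal C\supseteq H$, is the case $V(F)=\max_{C\in\mathcal C}\sum_{T\in F,\,T\subseteq C}w(T)$. Our lower bounds use only additive $V$, so all results also hold within that model.

A \emph{single-minded population on $H$} is any finitely supported distribution $Q$ of pairs $(A,y)\in H\times\reals_{\ge0}$. The pair $(A,y)$ has valuation $y\cdot\ind[A\subseteq S]$.

\paragraph{Mechanisms and Revenue.}
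A mechanism is a finite menu of options $(X,p)$, where $X$ is a random set of items and $p\ge0$. The option $(\emptyset,0)$ is always present. We write $v(X)$ for the expected value of $X$. The buyer picks one option maximizing $v(X)-p$, with ties broken toward higher payments. The optimal expected revenue is $\REV(D)$.

\paragraph{Simple Mechanisms.}
A deterministic menu is equivalent to a \emph{pricing}: a monotone function $P:2^M\to\reals_{\ge0}$ with $P(\emptyset)=0$. We consider the following classes.
\begin{itemize}
\item $\SB$ contains the item pricings $P(S)=\sum_{i\in S}p_i$ and the grand-bundle pricings, which are constant on nonempty sets. Their best revenues are $\SREV$ and $\BREV$.\footnote{We count what a utility-maximizing buyer pays. We do not use the more conservative accounting $\SREV^*$ of~\cite{EFFTW}.}
\item $\Nest$ contains the pricings $P(S)=\max_{i\in S}q_i$. These sell a chain of at most $m$ nested bundles.
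\item $\Part$ contains the pricings that partition $M$, put a price on each part, and charge for every part that meets $S$.
\item $\Many$ contains all menus, used as follows. The buyer may purchase options repeatedly and adaptively, with fresh randomness each time, and keeps the union. She maximizes expected utility.
\end{itemize}
The pricings in the first three classes are subadditive. Repeated purchases are therefore useless against them, and they belong to $\Many$. Each of the three classes includes grand bundling.

For a class $\cls$, let $\REV_\cls$ be the supremum of its revenues. Define
\[
\rho_\cls(H)=\sup_D\frac{\REV(D)}{\REV_\cls(D)},\qquad
\sigma_\cls(H)=\sup_Q\frac{\REV(Q)}{\REV_\cls(Q)},
\]
over populations $D$ and single-minded populations $Q$ on $H$ with positive optimal revenue.

\paragraph{The Ordinal Degree.}
A linear order on $H$ is \emph{consistent} if $T$ precedes $T'$ whenever $T\subsetneq T'$. A family $F\subseteq H$ is \emph{expanding} for the order if every $T\in F$ has a \emph{new item}, one that lies in no earlier member of $F$. Subfamilies of expanding families are expanding. For weights $r:H\to\reals_{\ge0}$, write $r(F)=\sum_{T\in F}r(T)$.

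\begin{definition}
The \emph{ordinal degree} $\kappa(H)$ is the least $\kappa$ such that, for every consistent order and all weights $r$, some expanding family $F$ has $r(F)\ge r(H)/\kappa$.
\end{definition}

By linear programming duality, this is the largest, over consistent orders, of the fractional covering number of $H$ by expanding families. In particular, some order and weights attain it.

\section{Our Single-Minded Benchmark and Main Theorem Statement}

For a buyer drawn from $D$, let $A$ be an activity minimizing $V(H\setminus\{A\})$, with ties broken by a fixed rule. Put
\[
Z=V(H\setminus\{A\}),\qquad y=\max\{0,\,w(A)-Z\}.
\]
We call $Z$ the \emph{remainder} and $(A,y)$ the buyer's \emph{proxy}. Let $\widehat D$ be the distribution of the proxy, and let $\SINGLE=\REV(\widehat D)$.

\begin{theorem}\label{thm:benchmark}
For every population $D$ on $H$:
\begin{enumerate}
\item[(a)] every pricing earns at least as much on $D$ as on $\widehat D$;
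\item[(b)] $\REV(D)\le\SINGLE+19\,\BREV(D)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:reduction}
For every $H$ and every class $\cls$ of pricings that includes grand bundling,
\[
\sigma_\cls(H)\le\rho_\cls(H)\le\sigma_\cls(H)+19.
\]
\end{corollary}

\begin{theorem}[Main theorem]\label{thm:main}
For every hypergraph $H$ of rank $k$ and ordinal degree $\kappa$,
\begin{align*}
\kappa\le\rho_\Many(H)\le\rho_\Nest(H)&\le e\kappa+19,\\
\kappa\le\rho_\Part(H)&\le 4e\kappa+19,\\
\kappa\le\rho_\SB(H)&\le e(1+\ln k)\kappa+19.
\end{align*}
If $H$ is a clutter, the factor $e$ can be replaced by $1$ in all three lines.
\end{theorem}

Section~\ref{sec:single} bounds $\SINGLE$, and Section~\ref{sec:remainder} proves Theorem~\ref{thm:benchmark}. Section~\ref{sec:lower} gives the lower bounds and completes the proofs of the other two statements.

\section{Bounding SINGLE}\label{sec:single}

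In this section $Q$ is an arbitrary single-minded population on $H$.

\begin{proposition}\label{prop:single}
$\sigma_\Nest\le e\kappa$, $\sigma_\Part\le4e\kappa$ and $\sigma_\SB\le e(1+\ln k)\kappa$. For clutters the factor $e$ can be replaced by $1$.
\end{proposition}

A \emph{target} is a function $\pi:H\to\reals_{\ge0}$, giving the price we would like to charge for each activity. It is \emph{monotone} if $\pi(T)\le\pi(T')$ whenever $T\subseteq T'$. Its \emph{yield} on $T$ is
\[
r_\pi(T)=\pi(T)\cdot\Pr[A=T,\ y\ge\pi(T)].
\]
A pricing with $P(T)=\pi(T)$ earns exactly $r_\pi(T)$ from the buyers who want $T$.

\begin{observation}\label{obs:myerson}
Some target, not necessarily monotone, has $r_\pi(H)\ge\REV(Q)$.
\end{observation}
\begin{proof}
To the buyers who want $T$, a menu sells a single good, which option $(X,p)$ delivers with probability $\Pr[T\subseteq X]$. A posted price is optimal for a single good~\cite{Mye81}. Let $\pi(T)$ be that price.
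\end{proof}

On a clutter every target is monotone. In general we can obtain monotonicity at a constant cost.

\begin{lemma}\label{lem:monotone}
Some monotone target has $r_\pi(H)\ge\REV(Q)/e$.
\end{lemma}
\begin{proof}
Fix an optimal menu, and let $p_T(z)$ be the payment of buyer $(T,z)$. As for any single good, $p_T$ is nondecreasing. For $z>0$ let
\[
h_T(z)=\max_{(X,p)}\Big\{\Pr[T\subseteq X]-\frac pz\Big\},
\]
which is this buyer's utility divided by $z$. The function $h_T$ is continuous and nondecreasing, with values in $[0,1]$. Except at finitely many points, its derivative is $p_T(z)/z^2$. Moreover $h_T\ge h_{T'}$ when $T\subseteq T'$.

Draw one $\theta$ uniformly from $[0,1]$. For every $T$, let $z_T=\inf\{z>0:h_T(z)\ge\theta\}$ and $\pi(T)=z_T/e$. Then $\pi$ is monotone. Since $\Pr[z_T\le z]=h_T(z)$, the variable $z_T$ has density $p_T(z)/z^2$ on $(0,\infty)$. Facing the price $\pi(T)$, a buyer $(T,y)$ with $y>0$ therefore pays in expectation
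\[
\int_0^{ey}\frac ze\cdot\frac{p_T(z)}{z^2}\,dz\ \ge\ \frac{p_T(y)}e\int_y^{ey}\frac{dz}z\ =\ \frac{p_T(y)}e .
\]
Average over $Q$ and fix a $\theta$ that does at least as well as the average. Finally, cap $\pi$ at a number above all values in the support. This removes infinite prices and preserves monotonicity and yields.
\end{proof}

The ordinal degree enters in the next step.

\begin{lemma}\label{lem:nested}
For every monotone target $\pi$, $\REV_\Nest(Q)\ge r_\pi(H)/\kappa$.
\end{lemma}
\begin{proof}
Order $H$ by increasing $\pi$, putting smaller sets first in case of ties. This order is consistent, so some expanding $F$ has $r_\pi(F)\ge r_\pi(H)/\kappa$. Set $q_i=\pi(T)$ for the first $T\in F$ that contains $i$, and $q_i=0$ if there is none. For $T\in F$, every item of $T$ has $q_i\le\pi(T)$, and a new item of $T$ has $q_i=\pi(T)$. So the pricing $\max_{i\in S}q_i$ agrees with $\pi$ on $F$, and earns at least $r_\pi(F)$.
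\end{proof}

\begin{lemma}\label{lem:convert}
$\REV_\Nest(Q)\le4\,\REV_\Part(Q)$ and $\REV_\Nest(Q)\le(1+\ln k)\,\SREV(Q)$.
\end{lemma}
\begin{proof}
Fix $P(S)=\max_{i\in S}q_i$. It suffices to consider buyers $(T,y)$ with $0<P(T)\le y$.

For the first claim, sell the part $\{i:2^j\le q_i<2^{j+1}\}$ at price $2^{j-1}$, for each integer $j$, and give away the items with $q_i=0$. If $2^j\le P(T)<2^{j+1}$, the parts that meet $T$ cost between $2^{j-1}$ and $2^j$ in total. The buyer still purchases, and pays at least $P(T)/4$.

For the second claim, draw $\theta\in[1/k,1]$ with $\Pr[\theta\le z]=(1+\ln(kz))/(1+\ln k)$, and price item $i$ at $\theta q_i$. Counting the atom at $1/k$, we have $\E[\theta\,\ind[\theta\le z]]=z/(1+\ln k)$ for $z\in[1/k,1]$. Take $z=P(T)/\sum_{i\in T}q_i$, which lies in this range. The buyer purchases whenever $\theta\le z$, so her expected payment is at least $P(T)/(1+\ln k)$.
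\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
Combine Lemmas~\ref{lem:monotone}, \ref{lem:nested} and~\ref{lem:convert}. For a clutter, use Observation~\ref{obs:myerson} in place of Lemma~\ref{lem:monotone}.
\end{proof}

\section{Bounding the Remainder}\label{sec:remainder}

We now prove Theorem~\ref{thm:benchmark}. If $\BREV(D)=0$, all values are zero and there is nothing to prove. Otherwise rescale so that $\BREV(D)=1$. Writing $Y=v(M)=V(H)$, we then have $\Pr[Y\ge t]\le1/t$ for all $t>0$. The remainder has a much lighter tail, by the stopping-time argument behind the Hoffmann-J{\o}rgensen inequality~\cite{HJ74}.

\begin{lemma}\label{lem:tail}
$\Pr[Z\ge2t]\le1/t^2$ for all $t>0$.
\end{lemma}
\begin{proof}
List the activities as $T_1,\dots,T_n$ in a fixed order. Let $\tau$ be the first $j$ with $V(\{T_1,\dots,T_j\})\ge t$. It exists exactly when $Y\ge t$. Suppose $Z\ge2t$. Then $\tau$ exists, and by the choice of $A$ and subadditivity,
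\[
2t\le V(H\setminus\{T_\tau\})\le V(\{T_1,\dots,T_{\tau-1}\})+V(\{T_{\tau+1},\dots,T_n\}).
\]
The first term on the right is less than $t$, so the second is at least $t$. The event $\tau=j$ depends only on the first $j$ signals, while $V(\{T_{j+1},\dots,T_n\})$ depends only on the others and is at most $Y$. Hence
\[
\Pr[Z\ge2t]\le\sum_j\Pr[\tau=j]\cdot\Pr[Y\ge t]=\Pr[Y\ge t]^2\le1/t^2.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:moments}
$\E[Y^{3/4}]\le4$ and $\E[ZY^{1/4}]\le8$.
\end{corollary}
\begin{proof}
Each of $Y^{3/4}$ and $(Z/2)^{3/2}$ is at least $s$ with probability at most $s^{-4/3}$. So each has mean at most $1+\int_1^\infty s^{-4/3}ds=4$. By the weighted AM--GM inequality, $(Z/2)Y^{1/4}\le\frac23(Z/2)^{3/2}+\frac13Y^{3/4}$.
\end{proof}

Next we move a menu from the buyer to her proxy. A standard way to protect revenue against small changes in value is to cut all prices by a fixed percentage (see~\cite{BBHM08,CHK07}; the idea is attributed to Nisan). That would lose a fraction of the revenue. We use a percentage that shrinks as the price grows.

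\begin{lemma}\label{lem:discount}
Let $g(p)=\min\{p,2p^{3/4}\}$, and replace each price $p$ in a menu by $p-g(p)$. The proxy's payment in the new menu is at least the buyer's payment in the old menu minus $2Y^{3/4}+\frac43ZY^{1/4}$.
\end{lemma}
\begin{proof}
Let $\hat v$ be the proxy's valuation. By monotonicity and subadditivity,
\begin{equation}\label{eq:sandwich}
w(A)\le v(S)\le w(A)+Z\ \text{ if }A\subseteq S,\qquad 0\le v(S)\le Z\ \text{ otherwise.}
\end{equation}
Since $0\le w(A)-y\le Z$, it follows that $0\le v-\hat v\le2Z$ on all sets.

Suppose the buyer picks $(X,p)$, so that $p\le Y$, and the proxy picks the discounted version of $(X',p')$. Then
\[
v(X)-p\ge v(X')-p',\qquad \hat v(X')-p'+g(p')\ge\hat v(X)-p+g(p).
\]
Adding these gives $g(p)-g(p')\le(v-\hat v)(X)-(v-\hat v)(X')\le2Z$.

The loss in payment is $p-p'+g(p')$. The discounted price is a nonnegative, nondecreasing function of the old price, and vanishes on $[0,16]$. So if $p'\ge p$ or $p\le16$, the loss is at most $g(p)\le2Y^{3/4}$. Otherwise $p'<p$ and $p>16$, and the concavity of $g$ gives
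\[
2Z\ge g(p)-g(p')\ge\tfrac32p^{-1/4}(p-p').
\]
Then $p-p'\le\frac43ZY^{1/4}$, and again $g(p')\le2Y^{3/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:benchmark}]
For (a), fix a pricing $P$. The proxy pays $P(A)$ if $0<P(A)\le y$, and nothing otherwise. In the first case $y=w(A)-Z$, so by~\eqref{eq:sandwich} the buyer gets utility at least $Z$ from $A$. No set that fails to contain $A$ gives more. Hence one of her optimal sets contains $A$, and she pays at least $P(A)$.

For (b), apply Lemma~\ref{lem:discount} to an optimal menu. By Corollary~\ref{cor:moments}, the expected loss is at most $2\cdot4+\frac43\cdot8<19$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We show that a loss of $\kappa$ is unavoidable on every hypergraph, and that selling separately or bundling can lose a logarithm more.

\begin{proposition}\label{prop:lower}
For every $H$, $\rho_\Many(H)\ge\kappa(H)$.
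\end{proposition}

\begin{proposition}\label{prop:tree}
For arbitrarily large $k$ there is a hypergraph of rank $k$ with $\kappa=1$ and $\rho_\SB\ge\frac14\log_2k$.
\end{proposition}

A single-minded population does not have independent activities. It can, however, be imitated by making all activities rare.

\begin{lemma}\label{lem:thin}
If $\cls$ is $\Many$ or any class of pricings, then $\rho_\cls(H)\ge\sigma_\cls(H)$. This holds even if $V$ is required to be additive.
\end{lemma}
\begin{proof}
Fix $Q$ and a small $\eta>0$. Independently for each $T$, let $w(T)=y$ with probability $\eta\,Q(T,y)$ for each $y>0$, and let $w(T)=0$ otherwise. Let $V$ be additive. For $y>0$, the buyer has the valuation $(T,y)$ with probability $\eta\,Q(T,y)+O(\eta^2)$. Two or more weights are positive with probability $O(\eta^2)$. A buyer's expected payment is between $0$ and $v(M)$, which is bounded independently of $\eta$. So every mechanism earns $\eta$ times its revenue on $Q$, up to an error $O(\eta^2)$ that is uniform over mechanisms. Let $\eta\to0$.
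\end{proof}

The next proof uses widely separated values, as in~\cite{HN17,BK11,EFFTW}. In this proof and the following one we leave probabilities unnormalized, which does not affect ratios.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take a consistent order $T_1,\dots,T_n$ and weights with $r(H)=\kappa$ and $r(F)\le1$ for every expanding $F$. For large $\Lambda$, give the buyer $(T_j,\Lambda^j)$ mass $r(T_j)/\Lambda^j$.

Offer each $T_j$ at price $\Lambda^j$, allowing one purchase. Every other option containing $T_j$ comes later and costs more. So each buyer pays her full value, and $\REV\ge\kappa$.

Now fix any menu and allow repeated purchases. Let $q_i$ be the minimum of $p/\Pr[i\in X]$ over the options $(X,p)$ that can deliver $i$, or $\infty$ if there are none. Let $c_j=\max_{i\in T_j}q_i$. We need two facts about buyer $j$.

First, she pays nothing if $c_j>\Lambda^j$. Each purchase costs at least $q_i$ times the probability that it delivers $i$. So a strategy that obtains $T_j$ with probability $s>0$ costs at least $sc_j$ in expectation, which is more than the value $s\Lambda^j$ it brings.

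Second, she pays at most $kc_j$ in expectation. For each $i\in T_j$ she could buy the option attaining $q_i$ until $i$ arrives, at expected cost $q_i$. So her optimal utility is at least $\Lambda^j-kc_j$, while her value is at most $\Lambda^j$.

Let $F=\{T_j:\Lambda^{j-1}<c_j\le\Lambda^j\}$. A member $T_j$ has an item with $q_i>\Lambda^{j-1}$, and no earlier member has such an item. So $F$ is expanding. Buyers in $F$ pay at most their values, which contributes at most $r(F)\le1$. By the two facts, each other buyer $j$ pays at most $k\Lambda^{j-1}$. The total revenue is at most $1+k\kappa/\Lambda$. Letting $\Lambda\to\infty$ gives $\sigma_\Many\ge\kappa$, and Lemma~\ref{lem:thin} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
The items are the nodes of a complete $4$-ary tree with heights $0,\dots,L-1$ and $N=4^{L-1}$ leaves. Each node $x$ has an activity $T_x$, the set of nodes in its subtree. Thus $k<4^L$. The item $x$ lies only in $T_x$ and its supersets, so $H$ is expanding in every consistent order, and $\kappa=1$.

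For $x$ of height $\ell$, give the buyer $(T_x,2^\ell)$ mass $2^\ell$. Height $\ell$ has total mass $N2^{-\ell}$. The nested pricing with $q_x=2^\ell$ extracts all value, so $\REV=LN$. A grand-bundle price $p$ sells to mass at most $2N/p$, so $\BREV\le2N$.

Fix item prices. Call $x$ a \emph{top} node if its buyer can afford $T_x$ and the same is true of no proper ancestor. Let $x$ be a top node of height $\ell$. The sets at height $j$ in its subtree are disjoint, so their prices sum to at most $2^\ell$, and each has mass $2^j$. The subtree therefore earns at most $\sum_{j\le\ell}2^{j+\ell}\le2\cdot4^\ell$, twice its number of leaves. The subtrees of top nodes are disjoint and contain all paying buyers, so $\SREV\le2N$. By Lemma~\ref{lem:thin}, $\rho_\SB\ge L/2\ge\frac14\log_2k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reduction}]
The first inequality is Lemma~\ref{lem:thin}. For the second, Theorem~\ref{thm:benchmark} gives
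\[
\REV(D)\le\sigma_\cls\,\REV_\cls(\widehat D)+19\,\BREV(D)\le(\sigma_\cls+19)\,\REV_\cls(D).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Corollary~\ref{cor:reduction} and Proposition~\ref{prop:single}. The other inequalities follow from Proposition~\ref{prop:lower}, because $\Many$ contains the other three classes.
\end{proof}

\section{Comparing Degrees of Complementarity}

\subsection{Partitioning Hyperedges}

Call $F\subseteq H$ \emph{private} if every member has an item that lies in no other member. Let $\chi(H)$ be the least number of private families that partition $H$. Let $\chi^*(H)$ be its fractional version: the least $c$ such that, for all weights $r$, some private $F$ has $r(F)\ge r(H)/c$. Eden et al.\ prove $\chi\le d$~\cite[Theorem~4.6]{EFFTW}. Private families are expanding in every order, so $\kappa\le\chi^*\le\chi\le d$.

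On a private family, any target can be realized by pricing one private item per member and giving away the rest~\cite[Lemma~4.3]{EFFTW}. With Observation~\ref{obs:myerson} this gives $\sigma_\SB\le\chi^*$, and so
\begin{equation}\label{eq:chi}
\rho_\SB(H)\le\chi^*(H)+19.
\end{equation}

There is no converse in general. A chain of $m$ sets has $\chi^*=\chi=m$. But item prices realize every monotone target on a chain, so $\rho_\SB\le e+19$ by Lemma~\ref{lem:monotone} and Corollary~\ref{cor:reduction}. For clutters there is a converse: simple mechanisms can do well only if large private families exist.

\begin{theorem}\label{thm:converse}
Let $H$ be a clutter of ordinal degree $\kappa$. Every $G\subseteq H$ has a private subfamily of size at least $|G|/(e\kappa)^2$. Consequently $\chi(H)\le e^2\kappa^2\ln|H|+1$.
\end{theorem}
\begin{proof}
We adapt the first-moment bound for increasing subsequences of a random permutation~\cite{Ham72}. Let $n=|G|\ge1$, and let $b$ be the largest size of a private subfamily of $G$.

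A family $F\subseteq G$ of size $s$ is expanding in at most $b^s$ of its orders. Indeed, the last member must have an item in no other member of $F$. The members with this property form a private family, so there are at most $b$ choices. Remove the chosen member and repeat.

Put $s=\lceil n/\kappa\rceil$. Every order of a clutter is consistent. Taking weight $1$ on $G$ and $0$ elsewhere, we see that every order of $G$ has an expanding subfamily of size $s$. A union bound for a uniformly random order gives
\[
1\le\binom ns\frac{b^s}{s!}\le\Big(\frac{e^2nb}{s^2}\Big)^s .
\]
Hence $b\ge s^2/(e^2n)\ge n/(e\kappa)^2$.

Now repeatedly remove a largest private family from $H$. After $j$ rounds at most $|H|\exp(-j/(e\kappa)^2)$ activities remain, which is less than one once $j>e^2\kappa^2\ln|H|$.
\end{proof}

The square and the logarithm are each necessary, even with $\rho_\SB$ in place of $\kappa$.

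\begin{proposition}\label{prop:examples}
\begin{enumerate}
\item[(a)] For every $n$ there is a clutter with $\chi\ge n/2$ and $\rho_\SB=\Theta(\sqrt n)$.
\item[(b)] There are arbitrarily large clutters with $\chi\ge\frac12\log_2|H|$ and $\rho_\SB\le21$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Take the intervals $T_j=\{j,\dots,j+n-1\}$ for $j=1,\dots,n$. They all contain $n$, so among any three the middle one is covered by the other two. Thus $\chi\ge n/2$, and Theorem~\ref{thm:converse} gives $\rho_\SB\ge\kappa\ge\sqrt{n/2}/e$.

For the upper bound, take $\pi$ from Observation~\ref{obs:myerson}. A sequence of $n$ numbers has a monotone subsequence of length at least $\sqrt n$~\cite{ES35}. Removing it lowers the square root of the length by at least $1/2$. So $\pi(T_1),\dots,\pi(T_n)$ splits into at most $2\sqrt n$ monotone subsequences.

Item prices realize $\pi$ on any one of these. If it is nondecreasing, price the right endpoint of its first interval at that interval's target, and the right endpoint of each later interval at the increase in the target. All other items are free. This works because the right endpoint of $T_i$ lies in $T_j$ exactly when $i\le j$. The nonincreasing case is symmetric. Hence $\sigma_\SB\le2\sqrt n$, and Corollary~\ref{cor:reduction} applies.

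(b) The items are the pairs $(u,a)$ of vectors in $\mathbb F_2^L$ with $u\cdot a=1$. For each $u\ne0$, the activity $T_u$ contains the item $(u',a)$ if $u'=u$ or $u\cdot a=0$. The family $F_a=\{T_u:u\cdot a=1\}$ is private, with private items $(u,a)$. Any two activities lie in a common $F_a$, so $H$ is a clutter of size $2^L-1$. A uniformly random $F_a$ contains each activity with probability $1/2$. Thus $\chi^*\le2$, and $\rho_\SB\le21$ by~\eqref{eq:chi}.

The item $(u',a)$ lies in every activity outside $F_a$. So if it is private to one member of a family, all other members are in $F_a$. A partition into $c$ private families therefore gives $c$ families $F_a$ that cover all but $c$ activities. At least $2^{L-c}-1$ nonzero vectors are orthogonal to $c$ given vectors. Hence $2^{L-c}-1\le c$, which forces $c\ge L/2$.
\end{proof}

\subsection{Small or Hierarchical Activities}

The \emph{maximum density} of $H$ is $\delta(H)=\max_{\emptyset\ne F\subseteq H}|F|/|\bigcup_{T\in F}T|$. For graphs it is within a constant factor of the arboricity. The integer $\lceil\delta\rceil$ can be computed by bipartite matching.

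\begin{theorem}\label{thm:density}
For every $H$ of rank $k$, $\delta\le\kappa\le\rho_\SB\le(2k-1)\lceil\delta\rceil+19$.
\end{theorem}
\begin{proof}
The members of an expanding family have distinct new items. So at most $|\bigcup_{T\in F}T|$ of them belong to a given $F$. Weight $1$ on a densest $F$ gives $\kappa\ge\delta$.

By Hall's theorem, we can choose a representative item in each activity so that no item is chosen more than $\lceil\delta\rceil$ times. Split $H$ into $\lceil\delta\rceil$ groups, each with distinct representatives. Within a group, join two activities if one contains the other's representative. Any $j$ activities span at most $(k-1)j$ edges, so every subgraph has a vertex of degree at most $2k-2$. The graph is therefore $(2k-1)$-colorable, and each color class is private. Now apply~\eqref{eq:chi}.
\end{proof}

Since $\kappa\ge1$, for bounded $k$ all the ratios in Theorem~\ref{thm:main} are $\Theta(1+\delta)$. If $H$ consists of singletons and the edges of a planar graph, then $\delta\le4$ and $\rho_\SB\le31$.

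Hierarchies give a class of unbounded rank and degree on which nested bundles are a constant-factor approximation. By the example in Proposition~\ref{prop:tree}, selling separately or bundling is not.

\begin{proposition}
If any two activities are nested or disjoint, then $\kappa\le2$.
\end{proposition}
\begin{proof}
The activities form a forest under inclusion. An activity that is the union of its children has at least two children; mark one of them uniformly at random. Let $F$ be the family of unmarked activities. It contains each activity with probability at least $1/2$. From $T\in F$, descend through marked children until reaching an activity, possibly $T$ itself, with an item in none of its children. The only members of $F$ containing that item are $T$ and supersets of $T$. So $F$ is expanding in every consistent order.
\end{proof}

\subsection{Computing the Degree}

The measures $d$, $k$ and $\lceil\delta\rceil$ are easy to compute. Unless $\mathrm P=\mathrm{NP}$, no measure with this property predicts the ratio on all hypergraphs much better than the trivial bounds $1\le\kappa\le|H|$ do.

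\begin{theorem}\label{thm:hard}
For every $\varepsilon>0$, it is NP-hard to approximate any of $\kappa$, $\rho_\Many$, $\rho_\Nest$, $\rho_\Part$ and $\rho_\SB$ within a factor $|H|^{1-\varepsilon}$, even for explicitly listed clutters.
\end{theorem}
\begin{proof}
We use two facts about graphs on $n$ vertices. For every $\varepsilon'>0$, it is NP-hard to approximate the chromatic number within $n^{1-\varepsilon'}$~\cite{Zuc07}. Also, the chromatic number lies between the fractional chromatic number $f$ and $(1+\ln n)f$~\cite{Lov75}.

Take a graph with vertex set $U$, where $|U|=n$, and fix an integer $t\ge4/\varepsilon$. The items are the tuples in $U^t$ and the pairs in $\{1,\dots,t\}\times U$. For $u\in U^t$, the activity $T_u$ consists of
\begin{itemize}
\item the tuple $u$;
\item every tuple $x$ such that $x_j$ is adjacent to $u_j$ for some $j$;
\item the pairs $(j,u_j)$ for $j=1,\dots,t$.
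\end{itemize}
The pairs ensure that $H$ is a clutter of size $n^t$.

If $I_1,\dots,I_t$ are independent sets, then $\{T_u:u\in I_1\times\dots\times I_t\}$ is private, with private items $u$. There is a random independent set that contains each vertex with probability at least $1/f$. Drawing $t$ independent copies gives $\kappa\le\chi^*\le f^t$.

For the other direction, duality gives nonnegative vertex weights $z$ of total $f$ under which every independent set has weight at most $1$. Let $r(T_u)=\prod_jz(u_j)$. Then $r(H)=f^t$ and $r(T_u)\le1$. Fix any order and any expanding $F$.

Consider first the members $T_u$ for which $u$ is a new item. No two of these tuples are adjacent in any coordinate, since the later one would then lie in the earlier one's activity. They lie in a product of independent sets, so their total weight is at most $1$. Every other member $T_u$ has a new item of the second or third kind, associated with some coordinate $j$. That item lies in every $T_{u'}$ with $u'_j=u_j$. So $T_u$ is the first member of $F$ with this value in coordinate $j$, and there are at most $tn$ such members. Thus $\kappa\ge f^t/(tn+1)$.

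By Theorem~\ref{thm:main} and~\eqref{eq:chi}, all five quantities lie between $f^t/(tn+1)$ and $23f^t$. Given an approximation to one of them within $n^{t(1-\varepsilon)}$, take its $t$-th root. This determines the chromatic number within a factor
\[
n^{1-\varepsilon}\,\big(23(tn+1)\big)^{1/t}(1+\ln n),
\]
which is at most $n^{1-\varepsilon/2}$ for large $n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABDR12} I.~Abraham, M.~Babaioff, S.~Dughmi, and T.~Roughgarden. Combinatorial auctions with restricted complements. In \emph{EC}, 2012.

\bibitem{BILW14} M.~Babaioff, N.~Immorlica, B.~Lucier, and S.~M. Weinberg. A simple and approximately optimal mechanism for an additive buyer. In \emph{FOCS}, 2014.

\bibitem{BBHM08} M.-F. Balcan, A.~Blum, J.~D. Hartline, and Y.~Mansour. Reducing mechanism design to algorithm design via machine learning. \emph{J. Comput. Syst. Sci.}, 74(8), 2008.

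\bibitem{BCKW10} P.~Briest, S.~Chawla, R.~Kleinberg, and S.~M. Weinberg. Pricing randomized allocations. In \emph{SODA}, 2010.

\bibitem{BK11} P.~Briest and P.~Krysta. Buying cheap is expensive: Approximability of combinatorial pricing problems. \emph{SIAM J. Comput.}, 40(6), 2011.

\bibitem{CDGM19} Y.~Cai, N.~R. Devanur, K.~Goldner, and R.~P. McAfee. Simple and approximately optimal pricing for proportional complementarities. In \emph{EC}, 2019.

\bibitem{CDW16} Y.~Cai, N.~R. Devanur, and S.~M. Weinberg. A duality based unified approach to Bayesian mechanism design. In \emph{STOC}, 2016.

\bibitem{CZ17} Y.~Cai and M.~Zhao. Simple mechanisms for subadditive buyers via duality. In \emph{STOC}, 2017.

\bibitem{CLN13} P.~Chalermsook, B.~Laekhanukit, and D.~Nanongkai. Graph products revisited: Tight approximation hardness of induced matching, poset dimension and more. In \emph{SODA}, 2013.

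\bibitem{CDKT19} S.~Chawla, S.~Deep, P.~Koutris, and Y.~Teng. Revenue maximization for query pricing. \emph{Proc. VLDB Endow.}, 13(1), 2019.

\bibitem{CHK07} S.~Chawla, J.~D. Hartline, and R.~Kleinberg. Algorithmic pricing via virtual valuations. In \emph{EC}, 2007.

\bibitem{CTT19} S.~Chawla, Y.~Teng, and C.~Tzamos. Buy-many mechanisms are not much better than item pricing. In \emph{EC}, 2019.

\bibitem{DGSSW20} N.~R. Devanur, K.~Goldner, R.~R. Saxena, A.~Schvartzman, and S.~M. Weinberg. Optimal mechanism design for single-minded agents. In \emph{EC}, 2020.

\bibitem{EFFTW} A.~Eden, M.~Feldman, O.~Friedler, I.~Talgam-Cohen, and S.~M. Weinberg. A simple and approximately optimal mechanism for a buyer with complements. arXiv:1612.04746, 2016.

\bibitem{ES35} P.~Erd\H{o}s and G.~Szekeres. A combinatorial problem in geometry. \emph{Compositio Math.}, 2, 1935.

\bibitem{FI13} U.~Feige and R.~Izsak. Welfare maximization and the supermodular degree. In \emph{ITCS}, 2013.

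\bibitem{GHKKKM05} V.~Guruswami, J.~D. Hartline, A.~R. Karlin, D.~Kempe, C.~Kenyon, and F.~McSherry. On profit-maximizing envy-free pricing. In \emph{SODA}, 2005.

\bibitem{Ham72} J.~M. Hammersley. A few seedlings of research. In \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, 1972.

\bibitem{HN17} S.~Hart and N.~Nisan. Approximate revenue maximization with multiple items. \emph{J. Econ. Theory}, 172, 2017.

\bibitem{HJ74} J.~Hoffmann-J{\o}rgensen. Sums of independent Banach space valued random variables. \emph{Studia Math.}, 52, 1974.

\bibitem{Lov75} L.~Lov\'asz. On the ratio of optimal integral and fractional covers. \emph{Discrete Math.}, 13, 1975.

\bibitem{Mye81} R.~B. Myerson. Optimal auction design. \emph{Math. Oper. Res.}, 6(1), 1981.

\bibitem{Rub16} A.~Rubinstein. On the computational complexity of optimal simple mechanisms. In \emph{ITCS}, 2016.

\bibitem{RW15} A.~Rubinstein and S.~M. Weinberg. Simple mechanisms for a subadditive buyer and applications to revenue monotonicity. In \emph{EC}, 2015.

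\bibitem{Yan25} F.~Yang. Nested bundling. \emph{Amer. Econ. Rev.}, 2025.

\bibitem{Zho26} W.~Zhong. Bundling complements. arXiv:2607.07982, 2026.

\bibitem{Zuc07} D.~Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. \emph{Theory of Computing}, 3, 2007.

\end{thebibliography}

\end{document}
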